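# Minimax rates in density estimation for transformed Gaussian moving averages

Claude

*Autonomous unpublished manuscript*

**Summary.** A Gaussian infinite-order moving average is observed through an unknown smooth increasing transformation. The marginal density, which has $s$ bounded derivatives, is to be estimated on a compact interval. We determine the minimax mean integrated squared error, up to constants and a doubling of the sample size, in terms of the eigenvalues of the covariance matrix. The result covers every bounded spectrum that is bounded away from zero on some arc, and every spectrum that has a power-law pole at the origin and is otherwise bounded. Long-range dependence imposes the ceiling found by Hall and Hart, but the rate for independent data is not a barrier: a spectral zero of order $2\delta$, with $\delta>(s+1)/(2s)$, allows the term $n^{-2s/(2s+1)}$ to be replaced by $n^{-2s\delta/(s+1+\delta)}$. For one 1-dependent process, twice differentiable densities can be estimated at the parametric rate. These power rates are attainable in probability, up to an arbitrarily slowly growing factor, without knowledge of the spectrum.

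## 1. Introduction

Studies of density estimation from a time series usually conclude that dependence either has no first-order effect or does harm. Hall and Hart [11] gave this conclusion a precise form. For a kernel estimator $\hat f$ computed from an infinite-order moving average they proved, under regularity conditions, that

$$\int E(\hat f-f)^2\sim\int E(\hat f^0-f)^2+\operatorname{var}(\bar X)\int (f')^2, \tag{1.1}$$

where $\hat f^0$ is the same estimator computed from independent data. For Gaussian processes, under conditions on the covariances, they showed that no estimator escapes the order of the second term. They did not test the first term in the same way. As they observed, the marginal density of a moving average is generally too smooth for the classical formulation, in which $f$ has a fixed number of bounded derivatives. The present paper finds what takes the place of the first term when all estimators are allowed.

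The classical formulation is restored by passing the moving average through a transformation. Let

$$Z_j=\sum_i a_i\xi_{i+j},\qquad X_j=H^{-1}(Z_j), \tag{1.2}$$

where the $\xi_j$ are independent standard normal variables, $\sum a_i^2=1$, and $H$ is an unknown increasing function. Then $X_j$ has distribution function $F=\Phi(H)$ and density $f=H'\phi(H)$. This is the Gaussian copula model, in which the marginal law and the dependence vary separately. Write $r(j)=E(Z_0Z_j)$, and let $\rho(\theta)=|\sum_j a_je^{ij\theta}|^2$ be the spectrum.

Fix an integer $s\ge1$ and a number $M>1$. Let $\mathcal H(M)$ be the class of functions on the line with $s+1$ continuous derivatives and

$$|H(0)|\le M,\qquad H'\ge 1/M,\qquad |H^{(i)}|\le M\quad(1\le i\le s+1).$$

The corresponding densities have $s$ bounded derivatives. We study

$$R_n=\inf_{\hat f}\ \sup_{H\in\mathcal H(M)}\int_0^1E(\hat f-f)^2,$$

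where $\hat f$ is based on $X_1,\dots,X_n$ and may depend on $\rho$. For independent data $R_n\asymp n^{-2s/(2s+1)}$, where $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the covariance matrix $\Gamma=\Gamma_n$ of $(Z_1,\dots,Z_n)$. Let $D_n$ be the unique positive solution of

$$D=nD^{-2s}+\sum_{i=1}^n\frac1{1+D^{2s+2}\lambda_i}. \tag{1.3}$$

Suppose that $\rho$ is bounded, and bounded away from zero on some arc, and put $d=0$. Alternatively, suppose that $\rho(\theta)\asymp|\theta|^{-2d}$ near the origin, with $0<d<\frac12$, and that $\rho$ is bounded elsewhere. Our main result is that

$$R_n\ge c\,(D_n^{-2s}+n^{2d-1}),\qquad R_{2n}\le C\,(D_n^{-2s}+n^{2d-1}). \tag{1.4}$$

The term $n^{2d-1}$ is the ceiling of Hall and Hart. Without the sum in (1.3), the other term would be the rate for independent data. The sum is positive, and it can dominate when $\Gamma$ has many small eigenvalues.

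For example, take $Z_j=(\xi_j-\xi_{j-1})/\sqrt2$ and $s=2$. The data are 1-dependent, and kernel estimators have their usual rate $n^{-4/5}$. Nevertheless $R_n\asymp n^{-1}$.

Earlier work on transformed Gaussian data has dealt mainly with kernel estimators; see Csörgő and Mielniczuk [6], Hall, Lahiri and Truong [12] and Claeskens and Hall [5]. Chen, Wu and Yi [4] used the dependence in Markov copula models to estimate the marginal distribution function efficiently, a gain in the constant. Parametric rates for densities are known in continuous time (Castellana and Leadbetter [3]), and when the model makes the density a convolution (Schick and Wefelmeyer [15], Truquet [17]). In (1.2) time is discrete and the density need not be a convolution. To our knowledge both (1.4) and the faster rates that it yields are new.

Section 2 gives upper bounds, including one for an estimator that does not use $\rho$. Section 3 gives a lower bound valid for every spectrum, and evaluates the rates. All proofs are in Sect. 4.

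## 2. Convergence rates for transformation estimators

Our only condition in this section is that for some integer $q\ge3$ and some $c_0>0$,

$$\sum_j|r(j)|^q<\infty,\qquad \rho\ge c_0\ \text{ on an arc of length }4\pi/q. \tag{2.1}$$

Both parts become weaker as $q$ increases. The spectrum may have infinitely many zeros, or vanish on intervals. Put

$$V_n=\operatorname{var}\Big(n^{-1}\sum_{j=1}^nZ_j\Big)+n^{-1}\sum_{|j|<n}r(j)^2 .$$

We estimate $H$ rather than $f$. For a candidate transformation $G$ write $\mathbf G=(G(X_1),\dots,G(X_n))^T$, and for $\varepsilon>0$ define

$$L(G)=\tfrac12\mathbf G^TP\mathbf G-\sum_{t=1}^nB_{tt}\log G'(X_t),\qquad P=(\Gamma+\varepsilon^2I)^{-1},\quad B=\Gamma P. \tag{2.2}$$

At $\varepsilon=0$ this is the negative log-likelihood, up to a constant. A positive $\varepsilon$ prevents the smallest eigenvalues from magnifying the approximation error.

We average (2.2) over translates of the sample and minimise it over a finite set of candidates. The minimiser is close to a polynomial in $H$ of bounded degree, and finitely many values of the empirical distribution function then identify the polynomial. When the first term on the right of (1.3) dominates, a kernel estimator is used instead.

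**Theorem 2.1.** *If* (2.1) *holds, then for all $n$,*

$$R_{2n}\le C\,(D_n^{-2s}+V_n).$$

*The constant depends only on $s$, $M$, $q$, $c_0$ and a bound for $\sum|r(j)|^q$.*

*Remark 2.1.* The gain has a simple source. The sequence $H(X_t)$ has almost no power at frequencies where $\rho$ is small. An error in $H$ adds something resembling white noise, which fills the trough.

In the example of Sect. 1, a sum of $\ell$ consecutive values of $H(X_t)$ is of order 1, while an error of size $\tau$ in $H$ contributes about $\tau\ell^{1/2}$. Thus $n^{1/4}$ blocks of length $n^{3/4}$ should determine $n^{1/4}$ coefficients of $H$ with overall error $n^{-3/8}$. This corresponds to an error $n^{-1/2}$ in $H'$. The idea of undoing a distortion by suppressing out-of-band power is known in signal processing; see Doğançay [7].

*Remark 2.2.* Since the constant is uniform, the theorem applies also to deep troughs that are not exact zeros, and to spectra that change with $n$.

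Suppose next that for some $\theta_*$ and $\delta>0$,

$$\rho(\theta)=O(|\theta-\theta_*|^{2\delta})\quad\text{as }\theta\to\theta_*. \tag{2.3}$$

We take $\delta=0$ to mean that no such assumption is made. Define

$$\gamma(\delta)=\max\Big\{\frac{2s}{2s+1},\ \frac{2s\delta}{s+1+\delta}\Big\}.$$

**Theorem 2.2.** *Let $\kappa_n\to\infty$, however slowly. There is an estimator $\hat f$, depending only on $X_1,\dots,X_n$, $s$, $M$ and $\kappa_n$, such that whenever* (2.1) *and* (2.3) *hold,*

$$\int_0^1(\hat f-f)^2=O_p\{\kappa_n(n^{-\gamma(\delta)}+V_n)\}$$

*uniformly in $H\in\mathcal H(M)$.*

*Remark 2.3.* This estimator looks for the transformation and the frequency that produce the deepest trough in an estimated spectrum. It is not told the position or order of the zero, or whether there is one.

*Remark 2.4.* Both estimators search large finite sets, and we make no claim of computational efficiency. Any compact interval may replace $[0,1]$, but the smoothness of $H$ is used on the whole line.

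## 3. Optimality

Let $v_n=(\mathbf 1^T\Gamma^{-1}\mathbf 1)^{-1}$ be the variance of the best linear unbiased estimator of a mean.

**Theorem 3.1.** *For every process of the form* (1.2) *and all $n$,*

$$R_n\ge c\,(D_n^{-2s}+v_n+n^{-1}),$$

*where $c>0$ depends only on $s$, $M$ and $\sup_{j\ne0}|r(j)|$.*

The supremum is less than 1, because $r(j)\to0$ and $\Gamma$ is nonsingular. The term $v_n$ is due to Hall and Hart [11].

To match the two bounds, assume that for some $0\le d<\frac12$,

$$\begin{gathered}\rho(\theta)\le C|\theta|^{-2d}\ \text{ on }[-\pi,\pi];\qquad \rho\ \text{ is bounded away from zero on some arc;}\\ \text{if }d>0,\ \text{ then }\rho(\theta)\ge c|\theta|^{-2d}\ \text{ near }0.\end{gathered} \tag{3.1}$$

**Theorem 3.2.** *Assume* (3.1). *Then* (1.4) *holds. Moreover:*

(a) *If $1/\rho$ is integrable, then $R_n\asymp n^{-2s/(2s+1)}+n^{2d-1}$.*

(b) *Suppose that $\rho(\theta)\asymp|\theta|^{-2d}\prod_j|e^{i\theta}-e^{i\theta_j}|^{2\delta_j}$, a finite product over distinct points of the circle, with $\delta_j\ge0$. If $\delta=\max\delta_j$, then*

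$$R_n\asymp n^{-\gamma(\delta)}+n^{2d-1}.$$

(c) *If* (2.3) *holds with $\delta\ge(s+1)/(2s-1)$, in particular if $\rho$ vanishes on an arc, then $R_n\asymp n^{2d-1}$.*

*Remark 3.1.* By part (a), the rate suggested by (1.1) is minimax when $1/\rho$ is integrable. This is exactly the case in which the spectral lower bound of [11, Theorem 3.2] is not vacuous. Parts (b) and (c) describe what happens beyond it.

*Remark 3.2.* For $d=0$, part (b) has three regimes. The rate is that for independent data when $\delta\le(s+1)/(2s)$. It is parametric when $\delta\ge(s+1)/(2s-1)$. Between these values it is $n^{-2s\delta/(s+1+\delta)}$. For $d>0$, part (c) says that estimating the density is no harder, in rate, than estimating the mean of a Gaussian process.

*Remark 3.3.* Each eigenvalue contributes at most 1 to (1.3), however small it is. A very small eigenvalue supplies one very accurate equation for $H$, but only one. Expected Fisher information does not register this, and would lead to $\sum(D^{2s+2}\lambda_i)^{-1}$ in place of the sum in (1.3). We therefore invert the information before averaging over the data.

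*Remark 3.4.* Strong poles away from the origin slow kernel estimators (Ould Haye and Philippe [14]) and can make $V_n$ much larger than $v_n+n^{-1}$. Theorems 2.1 and 3.1 then need not match. We do not determine the minimax rate in that case.

## 4. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on $H\in\mathcal H(M)$. Put

$$N(\varepsilon)=\sum_{i=1}^n\frac{\varepsilon^2}{\varepsilon^2+\lambda_i}=\varepsilon^2\operatorname{tr}P,$$

so that $D_n=nD_n^{-2s}+N(D_n^{-s-1})$ and $D_n>n^{1/(2s+1)}$. Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(0,1)$. For a function $h$, write $\mathbf h=(h(Z_t))_t$.

Let $J=[-2M-1,2M+1]$, and note that $H([0,1])\subseteq[-2M,2M]$. Let $\tau_k(h)$ be the distance in $L^2(J)$ from $h$ to the polynomials of degree less than $k$. We shall use the standard interpolation inequalities: if $g$ and its first $s+1$ derivatives are bounded by a constant on $J$, then, with norms taken on $J$,

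$$\|g'\|_2\le C\|g\|_2^{s/(s+1)},\qquad \|g\|_\infty^2\le C\|g\|_2^{2-1/(s+1)}. \tag{4.1}$$

We shall also use Gaussian concentration [2]. A 1-Lipschitz function of a standard normal vector has variance at most 1, and deviates from its mean by more than $x$ in a given direction with probability at most $e^{-x^2/2}$.

The upper bounds rest on six lemmas. The first three show that an error in $H$ fills a trough, except with exponentially small probability. The obstacle is that, when $\rho$ has zeros, $\{Z_j\}$ contains no white noise component.

For $x\in\mathbb R$ and $y\in\mathbb R^k$, define

$$\Delta h(x,y)=\sum_{e\in\{0,1\}^k}(-1)^{|e|}h(x+e\cdot y).$$

Let $\mathcal B$ be the set of $(x,y)$ for which all $2^k$ points $x+e\cdot y$ lie in $J$. The following is a form of Whitney's inequality.

**Lemma 4.1.** *For each $k\ge1$ there is $c>0$ such that $\int_{\mathcal B}(\Delta h)^2\ge c\,\tau_k(h)^2$ for all $h\in L^2(J)$.*

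*Proof.* Expanding the square gives $\langle h,(W+T)h\rangle$, where $W$ comes from the squared terms and $T$ from the cross terms. The operator $W$ is multiplication by a bounded function. This function is bounded away from zero, because $(x,y)\in\mathcal B$ whenever $x\in J$ and all components of $y$ are small and point towards the centre of $J$. The operator $T$ has a bounded kernel, because any two of the forms $x+e\cdot y$ are linearly independent and $\mathcal B$ is bounded.

Thus the nonnegative operator $W+T$ is the sum of an invertible and a compact operator. It is therefore bounded below on the orthogonal complement of its null space. If $\Delta h=0$ almost everywhere on $\mathcal B$, then mollifying $h$ and letting $y\to0$ shows that its $k$th distributional derivative vanishes inside $J$. Hence the null space consists of the polynomials of degree less than $k$. □

**Lemma 4.2.** *Assume* (2.1), *put $k=q-1$, and let $t_0$ be an integer. There is $\sigma>0$, not depending on $n$ or $t_0$, such that $(Z_1,\dots,Z_n)$ has the law of $U+Y^1+\dots+Y^k$. Here the summands are independent centred Gaussian vectors, and for each $a$:*

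(i) *$Y^a_t=0$ when $t\equiv t_0+a \pmod q$;*

(ii) *the variables $Y^a_t$, $t\equiv t_0\pmod q$, are independent $N(0,\sigma^2)$.*

*Proof.* By translation we may take $t_0=0$. Let $\omega$ be the centre of the arc in (2.1), and put

$$u_a(t)=\frac{\sin(\pi t/q)}{\pi t/q}\,\cos(\omega t)\,\frac{\sin\{\pi(a-t)/q\}}{\sin(\pi a/q)}.$$

Then $u_a(0)=1$, and $u_a$ vanishes at the other multiples of $q$ and at every $t\equiv a$. The Fourier transform of the sequence $u_a$ is bounded, and is supported within distance $2\pi/q$ of $\pm\omega$. There $\rho\ge c_0$, since $\rho$ is even.

Let $Y^a_t=\sigma\sum_j\zeta_{aj}u_a(t-jq)$, with independent standard normal $\zeta_{aj}$. Then (i) and (ii) hold. For real $b_1,\dots,b_n$, Parseval's identity gives

$$\operatorname{var}\Big(\sum_tb_tY^a_t\Big)\le\sigma^2\sum_j\Big\{\sum_tb_tu_a(t-j)\Big\}^2\le C\sigma^2\,b^T\Gamma b.$$

For small $\sigma$ the matrix $\Gamma-\sum_a\operatorname{cov}(Y^a)$ is therefore nonnegative definite. Take it as the covariance of $U$. □

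**Lemma 4.3.** *Assume* (2.1) *and put $k=q-1$. Let $1\le m\le n^{1/2}$, and let $A$ be a symmetric $n\times n$ matrix with*

$$0\le A\le I,\qquad \operatorname{tr}A=m,\qquad \max_t A_{tt}\le C_0m/n.$$

*Let $\mathcal C$ be a finite set of Borel functions whose derivatives of orders $0,\dots,s+1$ exist and are bounded by $C_0$ on $J$. Then, except with probability at most $\exp(-cn^{1/q})+C|\mathcal C|e^{-cm}$,*

$$\tau_k(h)^2\le m^{-2s-2}+Cm^{-1}\mathbf h^TA\mathbf h\qquad\text{for all }h\in\mathcal C. \tag{4.2}$$

*Proof.* Choose $t_0$ with $\sum_{t\equiv t_0}A_{tt}\ge m/q$, and use the representation of Lemma 4.2. Let $\Omega$ be the event $\sum A_{tt}U_t^2\le4m$.

The square root of this sum has mean at most $m^{1/2}$. As a function of a standard normal vector it has Lipschitz constant at most $(C_0m\|\Gamma\|/n)^{1/2}$. By Hölder's inequality, $\|\Gamma\|\le\sum_{|j|<n}|r(j)|\le Cn^{1-1/q}$. Hence $\Pr(\Omega^c)\le\exp(-cn^{1/q})$. On $\Omega$ the set $\mathcal T=\{t\equiv t_0:U_t^2\le8q\}$ satisfies

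$$\sum_{t\in\mathcal T}A_{tt}\ge m/(2q). \tag{4.3}$$

For the rest of the proof we condition on a value of $U$ in $\Omega$. Fix $h\in\mathcal C$ with $\tau=\tau_k(h)\ge m^{-s-1}$.

We bound the characteristic function of $\mathbf h$ by repeated symmetrisation, as in Götze [9] and Gowers [10]. Let $Y^{a,0},Y^{a,1}$ be independent copies of $Y^a$. One application of the Cauchy–Schwarz inequality for each $a$ gives, for $v\in\mathbb R^n$,

$$|E\exp(iv^T\mathbf h)|^{2^k}\le E\exp\Big(i\sum_tv_t\Delta_t\Big),\qquad \Delta_t=\sum_{e\in\{0,1\}^k}(-1)^{|e|}h\Big(U_t+\sum_aY_t^{a,e_a}\Big).$$

If $t\equiv t_0+a$ with $1\le a\le k$, the argument of $h$ does not depend on $e_a$, so $\Delta_t=0$. The remaining $\Delta_t$, those with $t\equiv t_0$, are independent. Each has a real nonnegative characteristic function, by the same inequality applied to one term. Therefore

$$|E\exp(iv^T\mathbf h)|\le\exp\Big[-2^{-k}\sum_{t\in\mathcal T}E\{1-\cos(v_t\Delta_t)\}\Big]. \tag{4.4}$$

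For $t\in\mathcal T$ we have $\Delta_t=\Delta h(x,y)$, with $x=U_t+\sum_aY^{a,0}_t$ and $y_a=Y_t^{a,1}-Y_t^{a,0}$. The vector $(x,y)$ is Gaussian, with bounded mean and a fixed nonsingular covariance. Its density is thus bounded below on $\mathcal B$.

Since $\Delta$ annihilates polynomials of degree less than $k$, we may apply (4.1) to $h$ minus its best approximation. This gives $(\Delta h)^2\le Cm\tau^2$ on $\mathcal B$. Put $b=2(C_0m/n)^{1/2}$. As $m^2\le n$, there is a constant $\alpha>0$ such that $|\alpha w\,\Delta h/\tau|\le1$ on $\mathcal B$ whenever $|w|\le b$. Now $1-\cos z\ge z^2/4$ for $|z|\le1$, so Lemma 4.1 yields

$$E\{1-\cos(\alpha w\Delta_t/\tau)\}\ge c\,g(w)^2\quad\text{for all real }w, \tag{4.5}$$

where $g(w)=\max\{0,\min(|w|,b-|w|)\}$.

Let $\mathbf w$ be an independent $N(0,A)$ vector, and put $S^2=\sum_{t\in\mathcal T}g(w_t)^2$. By (4.4) and (4.5),

$$E\exp\{-\alpha^2\mathbf h^TA\mathbf h/(2\tau^2)\}=E\exp(i\alpha\mathbf w^T\mathbf h/\tau)\le E\exp(-cS^2).$$

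Since $b/2\ge A_{tt}^{1/2}$, we have $Eg(w_t)^2\ge cA_{tt}$, and so $ES^2\ge cm$ by (4.3). Since $g$ is 1-Lipschitz and $A\le I$, the variable $S$ is a 1-Lipschitz function of a standard normal vector. By concentration, the last display is at most $Ce^{-c_1m}$ for some $c_1>0$. Markov's inequality now gives

$$\Pr(\mathbf h^TA\mathbf h\le c_1\alpha^{-2}m\tau^2)\le Ce^{-c_1m/2}.$$

Sum over $h\in\mathcal C$ and integrate over $U\in\Omega$. □

Next we construct the candidates. For $G\in\mathcal H(2M)$ write $h_G(z)=G\{H^{-1}(z)\}-z$. Then $1+h_G'$ lies between $(2M^2)^{-1}$ and $2M^2$, and the derivatives of $h_G$ of orders $0,\dots,s+1$ are uniformly bounded on $J$.

**Lemma 4.4.** *For $0<\eta<1$ there are finite sets $\mathcal G(\eta,q)\subset\mathcal H(2M)$, increasing in $q$ and not depending on $\rho$, with*

$$\log|\mathcal G(\eta,q)|\le C_1\eta^{-1/(s+1)}+q\log(3n/\eta),\qquad C_1=C_1(s,M).$$

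*If* (2.1) *holds and $\eta\le\eta_0(s,M,q)$, then for each $H\in\mathcal H(M)$ there is $G_0\in\mathcal G(\eta,q)$ such that $h=h_{G_0}$ satisfies*

$$Eh'(Z_1)^2\le C\eta^{2s/(s+1)},\qquad E(\mathbf h\mathbf h^T)\le C\eta^2I_n. \tag{4.6}$$

*Proof.* Give $\mathcal H(M)$ the metric $\sup_xe^{-|x|}|G(x)-H(x)|$. In constructing an $\eta$-net, only the intervals $[j,j+1]$ with $|j|\le C\log(2/\eta)$ matter. A bounded set in $C^{s+1}[0,1]$ has uniform $\eta$-entropy $O(\eta^{-1/(s+1)})$, by [13]. So the $j$th interval contributes at most $C(\eta e^{|j|})^{-1/(s+1)}+C\log(2/\eta)$ to the entropy. Summing, we obtain an $\eta$-net in $\mathcal H(M)$ with log-cardinality at most $C_1\eta^{-1/(s+1)}$.

To each member add each function $\chi(x)\sum_{j<q}\beta_jx^j$, where the $\beta_j$ are multiples of $\eta/n$ in $[-1,1]$. Let $\mathcal G(\eta,q)$ consist of those sums that lie in $\mathcal H(2M)$.

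Given $H$, take $G$ in the net within distance $\eta$. Write $(X,Z)$ for $(X_1,Z_1)$. Since $|X|\le M(|Z|+M)$, we have $E(G-H)(X)^2\le C\eta^2$. Interpolation on unit intervals gives $|G'(x)-H'(x)|\le C\eta^{s/(s+1)}e^{|x|}$.

The matrix $(E\{\chi(X)X^jZ^l\})_{0\le j,l<q}$ has bounded entries. By Andréief's identity its determinant is

$$\frac1{q!}E\Big\{\prod_i\chi(X^{(i)})\prod_{i<j}(X^{(j)}-X^{(i)})(Z^{(j)}-Z^{(i)})\Big\},$$

where the $(X^{(i)},Z^{(i)})$ are $q$ independent copies of $(X,Z)$. This is bounded away from zero, since $H'\ge1/M$ and $f\ge c$ on $[0,1]$.

There are therefore coefficients $\beta_j=O(\eta)$ for which the corrected error is orthogonal to $1,Z,\dots,Z^{q-1}$. Round them to the grid to obtain $G_0$, which lies in $\mathcal H(2M)$ for small $\eta$. The first part of (4.6) follows.

The orthonormal Hermite coefficients $b_l$ of $h$ satisfy $\sum b_l^2\le C\eta^2$, and $b_l=O(\eta/n)$ for $l<q$. By Mehler's formula,

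$$E(\mathbf h\mathbf h^T)=\sum_{l\ge0}b_l^2\,\big(r(i-j)^l\big)_{i,j}.$$

The $l$th matrix has norm at most $n$ when $l<q$, and at most $\sum|r(j)|^q$ when $l\ge q$. This proves the second part. □

**Lemma 4.5.** *There is $\alpha=\alpha(M)>0$ such that, for $G\in\mathcal H(2M)$ and $h=h_G$,*

$$E\exp\big[\alpha\{\tfrac14\mathbf h^TP\mathbf h-L(G)+L(H)\}\big]\le1, \tag{4.7}$$

$$E\{L(G)-L(H)\}\le\tfrac12E(\mathbf h^TP\mathbf h)+Cn\,Eh'(Z_1)^2. \tag{4.8}$$

*Proof.* Let $\mathbf Z=(Z_1,\dots,Z_n)^T$, $\Lambda=\operatorname{diag}\{h'(Z_t)\}$ and $T=\mathbf Z^TP\mathbf h-\operatorname{tr}(B\Lambda)$. Then

$$L(G)-L(H)=T+\tfrac12\mathbf h^TP\mathbf h+\sum_tB_{tt}\big[h'(Z_t)-\log\{1+h'(Z_t)\}\big]. \tag{4.9}$$

The last sum lies between two positive multiples of $\operatorname{tr}(B\Lambda^2)$, and $0\le B\le I$. Gaussian integration by parts gives $ET=0$, whence (4.8).

If $\alpha\|h'\|_\infty\le\frac12$, then $\mathbf Z\mapsto\mathbf Z+\alpha B\mathbf h$ is a diffeomorphism of $\mathbb R^n$. Make this change of variables in the integral of the $N(0,\Gamma)$ density, to obtain

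$$E\big\{\exp(-\alpha\mathbf Z^TP\mathbf h-\tfrac12\alpha^2\mathbf h^TP\Gamma P\mathbf h)\det(I+\alpha B\Lambda)\big\}=1.$$

We have $P\Gamma P\le P$. Also, applying $\log(1+x)\ge x-x^2$ to the eigenvalues of $\alpha B^{1/2}\Lambda B^{1/2}$,

$$\log\det(I+\alpha B\Lambda)\ge\alpha\operatorname{tr}(B\Lambda)-\alpha^2\operatorname{tr}(B\Lambda^2).$$

Hence

$$E\exp\{-\alpha T-\tfrac12\alpha^2\mathbf h^TP\mathbf h-\alpha^2\operatorname{tr}(B\Lambda^2)\}\le1.$$

For small $\alpha$, this and (4.9) imply (4.7). □

The last lemma turns a candidate into a density estimate. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. Given $k\ge2$ and $G\in\mathcal H(2M)$, put $x_i=i/k$ and $\hat z_i=\Phi^{-1}\{F_n(x_i)\}$ for $1\le i\le k$. Let $\hat p$ be the polynomial of degree less than $k$ with $\hat p(\hat z_i)=G(x_i)$.

If the $\hat z_i$ are finite and distinct, $\hat p'\ge(4M^2)^{-1}$ on $J$, and $\hat p(J)\supseteq G([0,1])$, define on $[0,1]$

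$$\hat H=(\hat p|_J)^{-1}\circ G,\qquad \hat f_G=\hat H'\phi(\hat H).$$

Otherwise put $\hat f_G=0$.

**Lemma 4.6.** *With a constant $C(k)$ depending only on $k$, $s$ and $M$,*

$$\Big\{\int_0^1(\hat f_G-f)^2\Big\}^{1/2}\le C(k)\Big\{\tau_k(h_G)^{s/(s+1)}+\max_i|F_n(x_i)-F(x_i)|\Big\}.$$

*Proof.* Call the quantity in braces on the right $u$. Since $\hat f_G$ and $f$ are uniformly bounded, we may assume that $u$ is small.

Put $g=G\circ H^{-1}$, and let $p$ be its best approximation in $L^2(J)$ of degree less than $k$. Then $p$ has bounded coefficients and $\|g-p\|_2=\tau_k(h_G)$. By (4.1), $\|g-p\|_\infty+\|g'-p'\|_2\le Cu$. As $g''-p''$ is bounded, we also have $\|g'-p'\|_\infty\le Cu^{1/2}$.

The points $z_i=H(x_i)$ are at least $1/(Mk)$ apart, and $\hat z_i-z_i=O(u)$. Since $(\hat p-p)(\hat z_i)=g(z_i)-p(\hat z_i)=O(u)$, the coefficients of $\hat p-p$ are $O(u)$. Because $g'\ge(2M^2)^{-1}$, the conditions defining $\hat H$ hold for small $u$. Finally,

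$$|\hat H-H|\le4M^2|g(H)-\hat p(H)|\le Cu,\qquad \hat H'-H'=H'\,\frac{g'(H)-\hat p'(\hat H)}{\hat p'(\hat H)},$$

and the last expression has norm $O(u)$ in $L^2[0,1]$. □

Mehler's formula, with the first Hermite term separated from the rest, gives

$$E\{F_n(x)-F(x)\}^2\le V_n\quad\text{for all }x. \tag{4.10}$$

*Proof of Theorem 2.1.* Since $R_n$ is bounded and $V_n\ge n^{-1}$, we may take $n$ large. One of the two terms on the right of (1.3) is at least $D_n/2$.

*Case (i): $nD_n^{-2s}\ge D_n/2$.* Then $D_n\asymp n^{1/(2s+1)}$. Use a kernel estimator with bandwidth $1/D_n$ and a bounded, compactly supported kernel of order $s$. Its squared bias is $O(D_n^{-2s})$.

The second part of (2.1) bounds $\sup_{j\ne0}|r(j)|$ away from 1. In that range the standard bivariate normal density with correlation $r$ is $\phi(z)\phi(z')(1+rzz')+O(r^2)$, uniformly. So the covariance of two kernel terms at lag $j\ne0$ is $b(x)^2r(j)+O\{r(j)^2\}$, where $b(x)$ is bounded and does not depend on $j$. The variance is therefore $O(D_n/n+V_n)$, which suffices. This is the calculation of [11, 12].

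*Case (ii): $N(D_n^{-s-1})\ge D_n/2$.* Put

$$m=\min(D_n/2,\ n^{1/2}),\qquad \varepsilon=m^{-s-1},\qquad N=N(\varepsilon),\qquad k=q-1.$$

Then $N\ge m\ge\frac12n^{1/(2s+1)}$.

Let $\bar L$ be the average of (2.2) over the $n$ samples $(X_{i+1},\dots,X_{i+n})$, $0\le i<n$. Let $\bar P$ be the $2n\times2n$ matrix obtained by averaging the corresponding translates of $P$, padded with zeros. The matrix $A=(m/N)\varepsilon^2\bar P$ satisfies

$$0\le A\le I,\qquad \operatorname{tr}A=m,\qquad A_{tt}\le m/n.$$

The last property is the reason for averaging. Lemma 4.3 thus applies with sample size $2n$.

Take $\mathcal G=\mathcal G(C_2\varepsilon,q)$. By Lemma 4.4 we can choose the constant $C_2$ so large that $\log|\mathcal G|\le cm/2$ for large $n$, with $c$ as in Lemma 4.3. Then (4.2) holds for all $h_G$, $G\in\mathcal G$, except with probability smaller than any power of $n^{-1}$.

Let $\hat G$ minimise $\bar L$ over $\mathcal G$, and put $\hat h=h_{\hat G}$. We argue as for minimum complexity estimators [1]. By convexity, (4.7) holds for $\bar L$ and $\bar P$. Summing over $\mathcal G$ and using Jensen's inequality,

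$$E\max_{G\in\mathcal G}\{\tfrac14\mathbf h_G^T\bar P\mathbf h_G-\bar L(G)+\bar L(H)\}\le\alpha^{-1}\log|\mathcal G|\le Cm.$$

Since $\bar L(\hat G)\le\bar L(G_0)$, it follows from (4.6) and (4.8) that

$$E(\hat{\mathbf h}^T\bar P\hat{\mathbf h})\le C(m+N+nm^{-2s})\le CN.$$

That is, $E(\hat{\mathbf h}^TA\hat{\mathbf h})\le Cm\varepsilon^2$. As $\tau_k(\hat h)$ is bounded, (4.2) gives $E\tau_k(\hat h)^2\le C\varepsilon^2$. By Lemma 4.6, (4.10) and Jensen's inequality,

$$\int_0^1E(\hat f_{\hat G}-f)^2\le C(m^{-2s}+V_n).$$

It remains to note that $m^{-2s}\le CD_n^{-2s}+n^{-1}$ and $n^{-1}\le V_n$. □

*Proof of Theorem 2.2.* For large $\ell$, let $w_1,\dots,w_\ell$ be proportional to $\chi(t/\ell)$, with $\sum w_t^2=1$. Summation by parts gives $|\sum w_te^{it\theta}|^2\le C_p\ell(1+\ell|\theta|)^{-p}$ on $[-\pi,\pi]$, for every $p$. Since $\rho$ is integrable, (2.3) with $\delta>0$ implies

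$$E\Big|\sum_{t=1}^\ell w_te^{it\omega}Z_t\Big|^2\le C\ell^{-2\delta}\qquad\text{if }|\omega-\theta_*|\le2\pi/\ell. \tag{4.11}$$

Choose $b_n\to\infty$ and integers $k_n\to\infty$ so that, for large $n$,

$$b_n\le\min(\kappa_n^{1/5},\log n),\qquad k_n\le b_n,\qquad C(k_n)\le b_n.$$

For integers $n^{1/(2s+1)}\le m\le n^{1/2}$, put $\ell=\lfloor n/m\rfloor$ and $\eta_m=b_nm^{-s-1}$. For the $n$ frequencies $\omega$ that are multiples of $2\pi/n$, define

$$S_{m,\omega}(G)=\frac1m\sum_{j=0}^{m-1}\Big|\sum_{t=1}^\ell w_te^{it\omega}G(X_{j\ell+t})\Big|^2.$$

Call $(m,\omega,G)$ *acceptable* if $G\in\mathcal G(\eta_m,k_n)$ and $S_{m,\omega}(G)\le b_n\eta_m^2$. Choose an acceptable triple with the largest $m$, and use $\hat f_G$ with $k=k_n$. If there is no acceptable triple, use the kernel estimator of Case (i) with bandwidth $n^{-1/(2s+1)}$.

We have $S_{m,\omega}(G)=m^{-1}\mathbf G^TA\mathbf G$, where $A$ is the real part of an orthogonal projection of rank $m$. This matrix satisfies the conditions of Lemma 4.3. Apply that lemma to the functions $G\circ H^{-1}$. There are at most $n^2$ pairs $(m,\omega)$, and $\log|\mathcal G(\eta_m,k_n)|=o(m)$ uniformly. So, with probability tending to 1, every acceptable triple satisfies

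$$\tau_{k_n}(h_G)^2\le\tau_{q-1}(h_G)^2\le Cb_n^3m^{-2s-2}.$$

By Lemma 4.6 and (4.10), the selected triple then gives integrated squared error $O_p\{b_n^5(m^{-2s}+V_n)\}$. Together with the bound for the kernel estimator, this proves the theorem when $\gamma(\delta)=2s/(2s+1)$.

Otherwise put $m=\lfloor\min(n^{\delta/(s+1+\delta)},n^{1/2})\rfloor$, which is in the permitted range for large $n$. Take $\omega$ nearest to $\theta_*$, and take $G_0$ from Lemma 4.4. By (4.6) and (4.11),

$$ES_{m,\omega}(G_0)\le C(\ell^{-2\delta}+\eta_m^2)\le C\eta_m^2.$$

By Markov's inequality this triple is acceptable with probability tending to 1. The selected value of $m$ is then at least as large, and $m^{-2s}\le C(n^{-\gamma(\delta)}+n^{-1})$. □

*Proof of Theorem 3.1.* Since $R_n$ is nonincreasing, we may take $n$ large. There are four steps.

*Step (i): Location and scale.* Compare $H(x)=x$ with $x+cv_n^{1/2}$ and with $(1+cn^{-1/2})x$, for a small constant $c$. In each case the two Gaussian laws of the sample have Kullback–Leibler divergence $O(c^2)$, whatever $\Gamma$ may be. The squared distances between the densities are of orders $v_n$ and $n^{-1}$. The two-point bound [18, Chap. 2] gives $R_n\ge c(v_n+n^{-1})$.

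*Step (ii): A family of perturbations.* Let $D=\lceil4D_n\rceil$ and $\varepsilon=D^{-s-1}$. The right side of (1.3) is decreasing, so

$$nD^{-2s}+N(\varepsilon)\le D/4. \tag{4.12}$$

Put $\psi_i(x)=\chi^{(s)}(Dx-i+1)$ for $1\le i\le D$. These functions have disjoint supports in $[0,1]$. For $\beta\in[-1,1]^D$, let

$$H_\beta(x)=x+c_1\varepsilon\sum_i\beta_i\psi_i(x),$$

with the constant $c_1>0$ so small that every $H_\beta$ lies in $\mathcal H(M)$. The corresponding densities satisfy

$$f_\beta-f_{\tilde\beta}=(H_\beta'-H_{\tilde\beta}')\phi(H_\beta)+H_{\tilde\beta}'\{\phi(H_\beta)-\phi(H_{\tilde\beta})\}.$$

The first term has $L^2[0,1]$ norm at least $c\varepsilon D^{1/2}|\beta-\tilde\beta|$. The second has norm at most $C\varepsilon D^{-1/2}|\beta-\tilde\beta|$. Hence, for large $n$,

$$\int_0^1(f_\beta-f_{\tilde\beta})^2\ge cD^{-2s-1}|\beta-\tilde\beta|^2.$$

Any density estimator may be projected onto this family. It therefore suffices to find a prior under which every estimator $\hat\beta$ has

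$$E|\hat\beta-\beta|^2\ge cD. \tag{4.13}$$

Take the $\beta_i$ independent, with density proportional to $\cos^4(\pi\beta_i/2)$.

*Step (iii): A conditional information inequality.* The likelihood is proportional to

$$\exp(-\tfrac12\mathbf H_\beta^T\Gamma^{-1}\mathbf H_\beta)\prod_tH_\beta'(X_t),\qquad \mathbf H_\beta=(H_\beta(X_t))_t.$$

Let $p(\beta)$ be the posterior density, and let $\Psi$ be the $n\times D$ matrix $(\psi_i(X_t))$. Since $H_\beta$ is affine in $\beta$,

$$-\nabla^2\log p=c_1^2\varepsilon^2\Psi^T\Gamma^{-1}\Psi+\operatorname{diag}_i\Big\{c_1^2\varepsilon^2\sum_t\frac{\psi_i'(X_t)^2}{H_\beta'(X_t)^2}+\pi^2\sec^2(\pi\beta_i/2)\Big\}. \tag{4.14}$$

Let $Q$ be the conditional expectation of this matrix given the data $\mathbf X$. Both $p$ and $\nabla p$ vanish on the boundary of the cube. So for a unit vector $e$, which may depend on $\mathbf X$, integration by parts gives

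$$E\{e^T(\hat\beta-\beta)\,e^T\nabla\log p\mid\mathbf X\}=1,\qquad E\{(e^T\nabla\log p)^2\mid\mathbf X\}=e^TQe.$$

By the Cauchy–Schwarz inequality,

$$E[\{e^T(\hat\beta-\beta)\}^2\mid\mathbf X]\ge1/(e^TQe). \tag{4.15}$$

This is the Cramér–Rao bound for posterior variances; see Ghosh [8].

*Step (iv): Discarding the smallest eigenvalues.* Write $\Gamma^{-1}=P_1+P_2$, where $P_1$ is the spectral part belonging to the eigenvalues $\lambda_i<\varepsilon^2$. By (4.12),

$$\operatorname{rank}P_1\le2N(\varepsilon)\le D/2,\qquad \varepsilon^2\operatorname{tr}P_2\le2N(\varepsilon)\le D/2.$$

Put $Q_1=c_1^2\varepsilon^2\Psi^TP_1\Psi$ and $Q_2=Q-Q_1$. Both are nonnegative definite, and the null space of $Q_1$ has dimension at least $D/2$. Sum (4.15) over an orthonormal basis of that space. The inequality between harmonic and arithmetic means, followed by Jensen's inequality, gives

$$E|\hat\beta-\beta|^2\ge\frac{D^2}{4E\operatorname{tr}Q_2}. \tag{4.16}$$

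The diagonal matrix in (4.14) has expected trace at most $C(n\varepsilon^2D^2+D)\le CD$. It remains to bound $\varepsilon^2\operatorname{tr}\{P_2E(\Psi\Psi^T)\}$.

The diagonal entries of $\Psi\Psi^T$ are bounded. For $t\ne u$ and given $\beta$, the joint density of $(X_t,X_u)$ has its derivative $\partial_x^s\partial_y^s$ uniformly bounded on $[0,1]^2$, because $\sup_{j\ne0}|r(j)|<1$. Integrating by parts $s$ times in each variable,

$$|E\{\psi_i(X_t)\psi_i(X_u)\}|\le CD^{-2s-2}.$$

So the off-diagonal entries of $E(\Psi\Psi^T)$ are $O(D^{-2s-1})$. Its norm is at most $C(1+nD^{-2s-1})\le C$, by (4.12). Therefore $E\operatorname{tr}Q_2\le CD$, and (4.13) follows from (4.16). □

*Proof of Theorem 3.2.* Under (3.1), $\rho\in L^p$ for some $p>1$. The Hausdorff–Young inequality then shows that (2.1) holds for large $q$.

For a unit vector $u\in\mathbb R^n$ put $\hat u(\theta)=\sum u_te^{it\theta}$. Then $|\hat u|^2\le n$ and $u^T\Gamma u=(2\pi)^{-1}\int|\hat u|^2\rho$. Splitting the integral at $|\theta|=1/n$ gives $\|\Gamma_n\|\le Cn^{2d}$. The variance of the sample mean is at most $\|\Gamma_n\|/n$, and

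$$n\sum_{|j|<n}r(j)^2\le\operatorname{tr}\Gamma_{2n}^2\le2n\|\Gamma_{2n}\|.$$

Hence $V_n\le Cn^{2d-1}$.

Next we show that $v_n\ge cn^{2d-1}$ when $d>0$. By monotonicity we may take $n=2l+1$. Let $w_{-l},\dots,w_l$ be real weights with sum 1, and fix a small $\theta_0>0$. Then $\sum w_t\cos t\theta$ is a polynomial $p(y)$ of degree at most $l$ in $y=\sin^2(\theta/2)/\sin^2(\theta_0/2)$, with $p(0)=1$. Put $\nu=-d-\frac12$. The orthonormal polynomials for the weight $y^\nu$ on $[0,1]$ have squared values $(2j+\nu+1)\binom{j+\nu}{j}^2$ at the origin [16, Chap. 4]. Therefore

$$\operatorname{var}\Big(\sum w_tZ_t\Big)\ge c\int_0^1p(y)^2y^\nu\,dy\ge c\Big\{\sum_{j=0}^l(2j+\nu+1)\binom{j+\nu}{j}^2\Big\}^{-1}\ge cn^{2d-1}.$$

Result (1.4) now follows from Theorems 2.1 and 3.1.

It remains to evaluate $D_n$. Orthonormal eigenvectors $u_i$ of $\Gamma$ satisfy $\sum_i|\hat u_i|^2=n$. So Jensen's inequality gives

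$$N(\varepsilon)\le\frac n{2\pi}\int_{-\pi}^{\pi}\frac{\varepsilon^2}{\varepsilon^2+\rho(\theta)}\,d\theta. \tag{4.17}$$

If $1/\rho$ is integrable then $N(\varepsilon)\le Cn\varepsilon^2$, and so $D_n\asymp n^{1/(2s+1)}$.

In case (b), put $\delta'=\max\{\delta,(s+1)/(2s)\}>\frac12$. Then (4.17) gives $N(\varepsilon)\le Cn\varepsilon^{1/\delta'}$. Hence $D_n\le CnD_n^{-(s+1)/\delta'}$, which means that $D_n^{-2s}\ge cn^{-\gamma(\delta)}$.

In the other direction, assume (2.3) with $\delta>0$. Let $0<\varepsilon<1$ and $\ell=\lceil C\varepsilon^{-1/\delta}\rceil$, with $C$ large. By (4.11) there are $\lfloor n/\ell\rfloor$ complex unit vectors $u$, with disjoint supports, such that $u^*\Gamma u\le\varepsilon^2$. For each of them, Jensen's inequality gives $\varepsilon^2u^*(\Gamma+\varepsilon^2I)^{-1}u\ge\frac12$. Thus $N(\varepsilon)\ge\frac12\lfloor n/\ell\rfloor$.

Taking $\varepsilon=D_n^{-s-1}$, we find that $D_n\ge cnD_n^{-(s+1)/\delta}$. Together with $D_n>n^{1/(2s+1)}$, this gives $D_n^{-2s}\le Cn^{-\gamma(\delta)}$. In case (c) we have $\gamma(\delta)\ge1$, so this term is dominated by $n^{2d-1}$.

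In all three cases the bounds in (1.4) are of the order of a power of $n$. Since $R_n\le R_{2\lfloor n/2\rfloor}$, the doubling of the sample size affects only the constant. This proves (a), (b) and (c). □
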